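# Exponentially many optimal regimes in smooth time-optimal velocity planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bound tightening solves minimum-time velocity planning in closed form when the acceleration is bounded and its rate of change along the path is bounded from below. We show that this simple structure is lost when the rate is also bounded from above. We give explicit instances with $n=9k+805$ sample points and speed limits of $O(k)$ bits in which, as a single speed limit varies, the optimal profile passes through $2^k$ different active sets and the optimal travel time has $2^k-1$ kinks. Exact solution paths, exact cost-to-go functions, and min–max formulas in affine terms therefore have exponential size. The continuous problem behaves similarly: all $2^k$ subsets of $k$ speed zones can occur as the set of zones whose limit is reached. Finally, we show that the local search of Cabassi, Consolini and Locatelli does not always converge. On a fixed path, its relative error stays bounded away from zero as the discretization step tends to zero.

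KEYWORDS: Velocity Planning, Bound Tightening, Parametric Optimization, Lower Bounds, Local Search.

## 1 Introduction

In this paper we study how complicated a time-optimal velocity profile can be as a function of the speed limits. Under velocity and acceleration bounds alone, the feasible profiles have a component-wise maximum, which is optimal and can be found in linear time [5]. Cabassi, Consolini and Locatelli [2] add two bounds on the second derivative of the squared velocity: the Negative and Positive Acceleration Rate (NAR and PAR) constraints. The NAR constraints preserve the component-wise maximum and lead to a closed formula (see [3] for the general framework). The PAR constraints do not preserve it. For them, [2] proposes a local search over parabolas and leaves its convergence as an open question.

There are reasons to expect the complete problem to be combinatorially simple as well. It is convex, the search in [2] is almost exact in experiments, and feasibility under bounds on values, first differences and second differences can be decided in linear time by dynamic programming [6]. The authors of [6] ask whether comparably efficient methods exist for fitting errors other than the maximum norm. For isotonic regression, a first-order problem, exact cost-to-go functions of linear size do the job [13]. Convex relaxations and dynamic programming have also been studied for the related jerk constraints [4, 14].

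We prove that the dependence on the data is nevertheless exponentially complicated. Exponentially long solution paths are known for parametric linear programs [9, 12], even sparse ones [7], for support vector machines [8], and for the Lasso [11]. The device of folding a path once per stage goes back to Klee and Minty [10] (see also [1]), and we use it too. Those constructions choose the constraint matrix or the objective to suit the proof. Here the matrix is fixed, with rows $(1,-2,1)$, and the objective is the travel time. Only the speed limits are available to produce the folds. We know of no earlier superpolynomial bound in this setting.

Section 2 states the problem. Section 3 records the polynomial bounds that hold without PAR constraints. Sections 4 and 5 prove the exponential bounds for the discretized and the continuous problem. Section 6 uses the continuous construction to answer the convergence question of [2] in the negative.

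## 2 Description of the problem

Let $w(s)$ be the squared velocity at arc length $s$, and let $u(s)$ be its upper bound, which we call the speed limit. The continuous problem is

$$
\begin{aligned}
\min_{w\in C^1}\quad & \int_{s_0}^{s_f} w(s)^{-1/2}\,ds\\
& w(s_0)=w(s_f)=0,\qquad 0\le w\le u,\qquad |w'|\le A_T,\\
& |w'(s)-w'(s')|\le A_J|s-s'|.
\end{aligned}\tag{1}
$$

In [2], $u=\min\{\bar v^2,A_N/|\kappa|\}$, where $\kappa$ is the curvature of the path. Every positive continuous $u$ has this form. The requirement in [2] that $w>0$ in the interior holds for all our optimal profiles.

Write $\Delta^2w_i=w_{i-1}-2w_i+w_{i+1}$. With $n$ sample points and step $h$, the discretized problem is

$$
\begin{aligned}
\min_w\quad & f(w)=\sum_i \frac{2h}{\sqrt{w_i}+\sqrt{w_{i+1}}}\\
& 0\le w_i\le u_i,\qquad |w_{i+1}-w_i|\le hA_T,\\
& -h^2A_J\le \Delta^2w_i\le h^2A_J,
\end{aligned}\tag{2}
$$

where $u_i=0$ at the first and last point. The lower bounds on $\Delta^2w_i$ are the NAR constraints, and the upper bounds are the PAR constraints. The function $f$ is convex and decreasing. It equals the travel time of the piecewise linear interpolant of $w$.

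## 3 The case with acceleration and NAR constraints

The following consequence of [2] serves as a benchmark.

**Observation 3.1** *Without PAR constraints, each component of the optimal solution $\bar w$ of (2) is the minimum of $O(n^4)$ affine functions of $u$. If only $u_p$ varies, the set $\{i\ne p:\bar w_i=u_i\}$ takes at most $n$ values.*

**Proof.** Every feasible profile lies below $a_i=\min_j\{u_j+|i-j|hA_T\}$. By [2, Observation 5.1], the greatest profile below $a$ that satisfies the NAR constraints is

$$
\bar w_i=\min\Big\{a_i,\ \min_{\ell<i<r}\Big[\frac{(r-i)a_\ell+(i-\ell)a_r}{r-\ell}+\frac{h^2A_J}{2}(i-\ell)(r-i)\Big]\Big\}.\tag{3}
$$

Between consecutive indices $\ell<r$ at which $\bar w=a$, all NAR constraints are active, so the first differences of $\bar w$ decrease. The first of them is at most $a_{\ell+1}-a_\ell\le hA_T$, and the last is at least $a_r-a_{r-1}\ge-hA_T$. Hence $\bar w$ satisfies the acceleration constraints and is optimal.

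Substituting the definition of $a$ into (3) proves the first claim. Since $\bar w$ is nondecreasing in $u_p$, the set in the second claim can only grow with $u_p$. □

## 4 The case with acceleration, PAR and NAR constraints

### 4.1 The instances

Fix $k\ge1$, and let $h=1$, $A_T=16$, $A_J=8$. We number the $n=9k+805$ points from $-400$ to $9k+404$. For $0\le j<k$, *block* $j$ consists of the points $9j+r$ with $0\le r\le 8$.

Define a reference profile by

$$
w^0_i=\begin{cases}
4800+12i, & -400\le i\le 0,\\
4800+\beta_{\,i \bmod 9}, & 0\le i\le 9k+4,\\
4800-12(i-9k-4), & 9k+4\le i\le 9k+404.
\end{cases}
$$

The table gives $\beta_r$ and the second differences for $1\le i\le 9k+3$. All other second differences of $w^0$ vanish.

| $r=i \bmod 9$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $\beta_r$ | 0 | 12 | 16 | 12 | 0 | −4 | −3 | −10 | −9 |
| $\Delta^2w^0_i$ | 3 | −8 | −8 | −8 | 8 | 5 | −8 | 8 | 8 |

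Let $\gamma_j=18^{-j}$. The speed limits depend on a parameter $t\in[0,3]$ only through $u_0$:

$$
u_i=\begin{cases}
4800+t, & i=0,\\
4816+\gamma_j, & i=9j+2,\ 0\le j<k,\\
w^0_i, & i\in\{9j+4,\,9j+8\},\ 0\le j<k,\\
w^0_i, & i<0\ \text{ or }\ i\ge 9k+3,\\
4820, & \text{otherwise.}
\end{cases}\tag{4}
$$

We now write down the candidate solution $w(t)=w^0+d$. Set $x_0=t$ and, for $0\le j<k$,

$$
p_j=\min\{x_j/2,\ \gamma_j\},\qquad q_j=(3p_j-x_j)/2,\qquad x_{j+1}=q_j/3 .
$$

On block $j$, set

$$
(d_{9j},\dots,d_{9j+8})=\Big(x_j,\ \frac{x_j+p_j}{2},\ p_j,\ q_j,\ 0,\ -q_j,\ -\frac{2q_j}{3},\ -\frac{q_j}{3},\ 0\Big).
$$

Set $(d_{9k},d_{9k+1},d_{9k+2})=(x_k,\,2x_k/3,\,x_k/3)$, and $d_i=0$ elsewhere.

The numbers $\xi_j=x_j/(3\gamma_j)$ satisfy

$$
\xi_0=t/3,\qquad \xi_{j+1}=\theta(\xi_j),\qquad \theta(\xi)=\min\{3\xi/2,\ 3-3\xi\}.\tag{5}
$$

The tent map $\theta$ sends each of $[0,2/3]$ and $[2/3,1]$ onto $[0,1]$. Thus $x_j\in[0,3\gamma_j]$ and $q_j\in[0,\gamma_j/2]$. We say that block $j$ has *type I* if $\xi_j\le2/3$ and *type II* if $\xi_j\ge 2/3$. In case of equality, either type may be chosen.

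**Lemma 4.1** *The profile $w(t)$ is feasible. In each block, the following constraints are active:*

- *the NAR constraints at $r=1,2,6$;*
- *the PAR constraints at $r=4,7,8$;*
- *the speed limits at $r=4,8$;*
- *the NAR constraint at $r=3$ in type I, and the speed limit at $r=2$ in type II.*

*The NAR constraints at $9k+1$ and $9k+2$ and the speed limits at $i\le0$ and $i\ge9k+3$ are also active.*

**Proof.** The only second differences of $d$ that can be nonzero are

$$
\begin{aligned}
&\Delta^2d_{-1}=t\in[0,3], && \Delta^2d_{9j}\in[-2x_j,0]\subseteq[-6,0]\quad(0\le j\le k),\\
&\Delta^2d_{9j+3}=x_j-2p_j\in[0,1], && \Delta^2d_{9j+5}=4q_j/3\in[0,1]\quad(0\le j<k),
\end{aligned}
$$

and $\Delta^2d_{9k+3}=x_k/3\in[0,1]$. Adding these to the table gives $|\Delta^2w_i|\le8$. The first differences of $w(t)$ are at most 15 in absolute value. Moreover,

$$
4788\le w_i(t)\le 4817\qquad(-1\le i\le 9k+3).\tag{6}
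$$

Together with $p_j\le\gamma_j$, this gives $0\le w(t)\le u$. Finally, $x_j=2p_j$ in type I and $p_j=\gamma_j$ in type II. □

### 4.2 Optimality

We use little about the objective. Let $F$ be convex, and continuously differentiable in the interior variables near each $w(t)$. Put $c_i=-\partial F/\partial w_i$, evaluated at $w(t)$, and suppose that

$$
c_i>0\ \text{ at all interior points},\qquad \max_{0\le i\le 9k+2}c_i\ \le\ 1.01\min_{0\le i\le 9k+2}c_i .\tag{7}
$$

For the travel time,

$$
c_i=w_i^{-1/2}\big[(\sqrt{w_{i-1}}+\sqrt{w_i})^{-2}+(\sqrt{w_i}+\sqrt{w_{i+1}})^{-2}\big].
$$

So (7) follows from (6), because $(4817/4788)^{3/2}<1.01$. Condition (7) also holds for the fitting errors $\sum_i|w_i-8000|$ and $\sum_i(w_i-8000)^2$.

**Lemma 4.2** *Under (7), $w(t)$ is the unique minimizer of $F$ subject to the constraints of (2) with limits (4).*

**Proof.** Rescale $F$ so that $c_i\in[1,1.01]$ for $0\le i\le9k+2$. We construct multipliers satisfying

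$$
c_i=\mu_i+\Delta^2\lambda_i\tag{8}
$$

at all interior points, with the following signs. On the constraints listed in Lemma 4.1, $\mu_i>0$ for the speed limits, $\lambda_i>0$ for the PAR constraints, and $\lambda_i<0$ for the NAR constraints. All other multipliers are zero.

Write $y_j=c_{9j}-\lambda_{9j+1}$. We proceed backwards and maintain

$$
y_j\in[1.55,\ 2.3].\tag{9}
$$

*The final points.* Set

$$
\lambda_{9k+1}=-\frac{2c_{9k+1}+c_{9k+2}}{3},\qquad \lambda_{9k+2}=-\frac{c_{9k+1}+2c_{9k+2}}{3}.
$$

Then (8) holds at these two points, and $y_k\in[2,2.02]$. For $i\ge9k+3$, equation (8) gives $\mu_i\ge c_i>0$.

*Block $j$.* We index its points by $r$ and put $y=y_{j+1}$. Set

$$
\lambda_8=y,\quad \lambda_7=\frac{2y-c_6-2c_7}{3},\quad \lambda_6=\frac{y-2c_6-c_7}{3},\quad \lambda_4=z:=c_5-\lambda_6 .
$$

Then (8) holds at $r=5,6,7$ and at the point $9j+9$. By (9), we have $\lambda_7>0$, $\lambda_6<0$ and $z\in[1.2,1.6]$. Equation (8) at $r=8$ gives $\mu_8=c_8+2y-\lambda_7>0$.

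In type I, set

$$
\lambda_1=\frac{z-3c_1-2c_2-c_3}{4},\quad
\lambda_2=\frac{z-c_1-2c_2-c_3}{2},\quad
\lambda_3=\frac{3z-c_1-2c_2-3c_3}{4}.
$$

These are negative, (8) holds at $r=1,2,3$, and

$$
y_j=c_0+(3c_1+2c_2+c_3-z)/4\in[2.1,\ 2.225].\tag{10}
$$

In type II, set

$$
\lambda_3=0,\quad \lambda_2=c_3-z,\quad \lambda_1=\frac{\lambda_2-c_1}{2},\quad \mu_2=\frac{c_1+2c_2+3c_3-3z}{2}.
$$

Then $\lambda_1,\lambda_2<0$ and $\mu_2>0$. Again (8) holds at $r=1,2,3$, and

$$
y_j=c_0+(c_1-c_3+z)/2\in[1.595,\ 1.815].\tag{11}
$$

In both types (9) is preserved, and $\mu_4=c_4+2z-\lambda_3>0$.

*The initial points.* Equation (8) gives $\mu_0=y_0>0$, and $\mu_i=c_i>0$ for $i<0$.

Now let $w(t)+v$ be feasible. By convexity and summation by parts,

$$
F(w(t)+v)-F(w(t))\ \ge\ -\sum_i c_iv_i\ =\ -\sum_i\mu_iv_i-\sum_i\lambda_i\Delta^2v_i\ \ge\ 0 .
$$

Equality requires $v_i=0$ wherever $\mu_i>0$, and $\Delta^2v_i=0$ wherever $\lambda_i\neq0$. In particular, $v_i=0$ for $i\le0$ and $i\ge 9k+3$.

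Suppose $v$ vanishes at the start of a block. In type I, it is affine on $r=0,\dots,5$ and vanishes at $r=4$. In type II, it is affine on $0,\dots,3$ and on $3,\dots,5$, and vanishes at $r=2,4$. Either way, it vanishes up to $r=5$. It is also affine on $5,\dots,9$ and vanishes at $r=8$, so it vanishes up to the start of the next block. By induction $v_i=0$ for $i\le 9k$. Since $v$ is affine on $9k,\dots,9k+3$, we conclude that $v=0$. □

### 4.3 The number of regimes

**Theorem 4.1** *Consider problem (2) with the data of Section 4.1. The objective is the travel time, or any $F$ satisfying (7). As $t$ ranges over $[0,3]$:*

1. *every subset of $\{0,\dots,k-1\}$ equals $\{j: w_{9j+2}(t)=u_{9j+2}\}$ on some interval of values of $t$;*
2. *the optimal component $w_{9k}(t)=4800+3\gamma_k\,\theta^k(t/3)$ has $2^k$ distinct affine pieces;*
3. *the optimal value $T(t)$ is nondifferentiable at $2^k-1$ points of $(0,3)$.*

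**Proof.** By (5), $[0,3]$ splits into $2^k$ intervals, one for each sequence of types. The limit at $9j+2$ is reached exactly when $\xi_j\ge2/3$, which proves the first claim. Each interval is mapped affinely onto $[0,1]$ by $t\mapsto\theta^k(t/3)$. Different intervals therefore carry different affine functions, which proves the second claim.

On one such interval, let $v=dw/dt$. Then $v_0=1$, $v_i=0$ at all other points with $\mu_i>0$, and $\Delta^2v_i=0$ wherever $\lambda_i\ne0$. By (8), $T'(t)=-\sum_ic_iv_i=-y_0$, up to the positive factor used to rescale $F$.

At a common endpoint of two intervals, $\xi_j=2/3$ for exactly one $j<k$, because the following iterates are $1,0,0,\dots$. The two sequences of types differ only in block $j$, and the two one-sided derivatives of $T$ are computed from the same $c$. By (10) and (11), the two values of $y_j$ differ. For $j'<j$, the number $y_{j'}$ is the same affine function of $y_{j'+1}$ on both sides, with slope $1/12$ or $-1/6$. Hence the two values of $y_0$ differ. □

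Problem (2) has $O(n)$ constraints, so it has at most $2^{O(n)}$ active sets. The worst-case number met while varying one speed limit is therefore $2^{\Theta(n)}$.

**Corollary 4.1** *For $n=9k+805$, the following hold in the worst case.*

1. *A formula for the optimal profile built from affine functions of $u$ by minima and maxima needs at least $2^k$ affine terms.*
2. *A method that follows the optimal active set while one speed limit is changed continuously makes at least $2^k-1$ changes of active set.*
3. *For fixed speed limits, the dynamic programming cost-to-go, as a function of the last two squared velocities, has at least $2^k-1$ kinks along a line segment.*

**Proof.** Each affine piece in Theorem 4.1(2) must coincide with one term of the formula. This proves the first claim, and the second follows from Theorem 4.1(1).

For the third, replace $u_0$ by 4820 and prescribe $(w_{-1},w_0)=(4788,\,4800+t)$. Any feasible continuation, preceded by the initial part of $w^0$, is feasible for the limits (4). Hence $w(t)$ is the optimal continuation, and its cost differs from $T(t)$ by a smooth function of $t$. □

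**Remark 4.1** The first claim shows that the polynomial-size formula (3) has no counterpart with PAR constraints. The third applies to the $\ell_1$ and $\ell_2$ fitting errors above. Thus, in the presence of bounds on the values, the dynamic program of [6] cannot be extended to these errors in polynomial time by storing the cost-to-go exactly, piece by piece.

## 5 The continuous problem

The blocks of Section 4 use only nine grid points each. We now show that the exponential behavior does not depend on a coarse grid.

Take $A_J=2$ and a large integer $W$, to be fixed below. The points $0,4,\dots,4k$ are *bottlenecks*, and $(4j-4,4j)$ is *zone* $j$. The path is $[-L,4k+L]$, where $L\ge4+\sqrt{W+4}$ and $A_T\ge2\sqrt{W+4}$ are fixed integers. The speed limit is the continuous function

$$
u(s)=W+\min\big\{Y(s),\ 3\,\mathrm{dist}(s,\{0,4,\dots,4k\})\big\}.\tag{12}
$$

Here $Y(s)=t$ for $s\le 0$, $Y(s)=Y_j$ in zone $j$, and $Y(s)=Y_{k+1}$ for $s\ge 4k$.

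### 5.1 One zone

For $|a|\le1$ and $Y\in[1,4]$, put

$$
\ell=\sqrt{Y/2+a^2/8},\qquad \alpha=\ell-a/2,\qquad z=z(a,Y)=\alpha+\ell .
$$

The *rise* with data $(a,Y)$ is the $C^1$ function

$$
g(s)=as+s^2\ \text{ on }[0,\alpha],\qquad g(s)=Y-(z-s)^2\ \text{ on }[\alpha,z].
$$

It starts at height 0 with slope $a$ and ends at its maximum $Y$ with slope 0. Also $|g'|<3$ and $z<4$.

For $m\ge0$ and $\rho=1/W$, attach to the rise the function $\lambda$ defined by

$$
\lambda''=(1+\rho g)^{-3/2},\qquad \lambda(\alpha)=0,\qquad \lambda(z)=-m .
$$

By strict convexity, $\lambda$ is positive and decreasing on $[0,\alpha)$ and negative on $(\alpha,z)$. Put

$$
\Lambda(a,Y,m)=\lambda(0),\qquad D(a,Y,m)=\lambda'(z).
$$

Note that $D(a,Y,0)>0$. Both $\Lambda$ and $D$ are smooth in $(a,Y,m,\rho)$, including at $\rho=0$, where

$$
\Lambda=\frac{\alpha z}{2}+\frac{m\alpha}{\ell},\qquad D=\frac{\ell}{2}-\frac m\ell,\qquad \Lambda(0,Y,m)=\frac Y2+m .\tag{13}
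$$

Define $m^*$, $\nu^*$ and $Y^*$ by

$$
D(0,2,m^*)=0,\qquad \nu^*=\Lambda(0,2,m^*),\qquad \Lambda(0,Y^*,0)=\nu^* .
$$

At $\rho=0$ they equal $1/2$, $3/2$ and $3$. By the implicit function theorem, they exist and stay close to these values for small $\rho$.

We fill a zone with a rise $(a,Y)$ from its left end and a reflected rise $(b,Y)$ from its right end, using the same $m$ for both. The *state* at a bottleneck is the pair $(b,\nu)$, where $-b$ is the slope of the profile and $\nu$ is the value of $\lambda$. Write $\|(b,\nu)\|=\max\{|b|,|\nu-\nu^*|\}$.

Given the state at the right end and the height $Y$, we determine $a$ and $m$ from

$$
z(a,Y)+z(b,Y)=4,\qquad \Lambda(b,Y,m)=\nu .\tag{14}
$$

The state at the left end is then $(-a,\Lambda(a,Y,m))$. Where the two rises meet, $\lambda'$ drops by

$$
\mu=D(a,Y,m)+D(b,Y,m).
$$

**Lemma 5.1** *There are integers $W$ and $C\ge1$ and a rational $\eta\in(0,1]$ such that $2<Y^*<4$, $\partial_Y\Lambda(0,Y^*,0)>0$, and the following hold whenever $\|(b,\nu)\|\le\eta/(2C)$ and $|Y-2|\le\eta$.*

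1. *System (14) has a solution with $|a|\le1$ and $m>0$, and the state at the left end has norm at most $C(\|(b,\nu)\|+|Y-2|)$.*
2. *The drop $\mu$ has the sign of $Y-Y^\circ$, where $Y^\circ$ depends only on $(b,\nu)$ and $|Y^\circ-2|\le C\|(b,\nu)\|$.*
3. *$\Lambda(b,t,0)=\nu$ for some $t\in[2,4]$.*

**Proof.** At $(b,\nu,Y)=(0,\nu^*,2)$, system (14) is solved by $a=0$, $m=m^*$. This solution gives $\mu=0$ and reproduces the state $(0,\nu^*)$. At this point $\partial_az=-1/2$ and $\partial_m\Lambda=1$, so the solution extends smoothly to a neighborhood.

Take $\rho=0$ and vary $Y$ with $(b,\nu)$ fixed. For both rises $d\ell/dY=1/4$, and (13) gives $dm/dY=-1/2$. At $\ell=1$, $m=1/2$ we have $\partial_\ell D=1$ and $\partial_mD=-1$. Therefore

$$
\partial_Y\mu=2\big(\tfrac14+\tfrac12\big)=\tfrac32>0 .
$$

Also $\partial_Y\Lambda(0,Y^*,0)=1/2$ at $\rho=0$. Fix $W$ so large that these two derivatives remain positive, $m^*>0$, and $2<Y^*<4$. The three claims follow from the implicit function theorem and local Lipschitz bounds. □

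The second claim produces the fold. For any limit slightly above $Y^\circ$, the same downstream state has two valid extensions upstream. One stays below the limit and has $\mu=0$. The other reaches the limit and has $\mu>0$.

### 5.2 The whole path

Put $\eta_j=\eta(4C^2)^{-j}$, and $Y_j=2+\eta_j$ for $1\le j\le k$.

**Lemma 5.2** *Let $Y_{k+1}\in[2,4]$ and $b_k$ be such that $\nu_k=\Lambda(-b_k,Y_{k+1},0)$ satisfies $\|(b_k,\nu_k)\|\le\eta_k/(2C)$. For each $S\subseteq\{1,\dots,k\}$ there is $t\in[2,4]$ for which (1), with limit (12), has a unique optimal solution $w$ with the following properties. It reaches the value $W+Y_j$ in zone $j$ exactly when $j\in S$, and it satisfies $w'(4k)=-b_k$ and $|w'(0)|\le1$.*

**Proof.** We fill the zones from right to left. Suppose the state at $4j$ has norm at most $\eta_j/(2C)$. Then $|Y^\circ-2|\le\eta_j/2$, so $Y^\circ<Y_j$. Fill zone $j$ with height $Y_j$ if $j\in S$, and with height $Y^\circ$ otherwise. The drop $\mu$ is positive in the first case and zero in the second. In both cases the new state has norm at most

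$$
C\Big(\frac{\eta_j}{2C}+\eta_j\Big)\le 2C\eta_j=\frac{\eta_{j-1}}{2C}.
$$

After $k$ steps we reach a state $(b_0,\nu_0)$, and we choose $t$ with $\Lambda(b_0,t,0)=\nu_0$.

To the left of 0, place the reflected rise $(b_0,t)$. To the right of $4k$, place the rise $(-b_k,Y_{k+1})$. Use $m=0$ for both. Let $I$ be the union of all rises, and set $w=W+g$ on $I$. On each side of $I$, continue at the constant limit and then descend to zero at the end of the path along a tangent parabola with second derivative $-2$. The choice of $L$ and $A_T$ permits this. Since the rises have slopes below 3 in absolute value, $w$ is feasible.

Let $w+v$ be feasible. On the two constant parts, $v\le0$. On each of the two final parabolas, $v$ is convex and nonpositive at both ends. Thus $v\le0$ outside $I$. By convexity, the travel time of $w+v$ exceeds that of $w$ by at least

$$
-\tfrac12W^{-3/2}\int_I\lambda''v\,ds,
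$$

where $\lambda''$ is taken separately on each rise. The inequality is strict unless $v=0$.

Extend $\lambda$ by zero outside $I$. It is continuous, so two integrations by parts give

$$
\int_I\lambda''v\,ds=\int_I\lambda v''\,ds+\sum_s\big(\lambda'(s^-)-\lambda'(s^+)\big)v(s),
$$

where the sum runs over the endpoints of the rises. The integral on the right is nonpositive, because $w''=2$ where $\lambda>0$ and $w''=-2$ where $\lambda<0$.

The coefficients in the sum are positive at the bottlenecks, at the ends of $I$, and at the tops of the zones in $S$. At all these points $w=u$, so $v\le0$. The remaining coefficients vanish. Hence $w$ is the unique optimum. □

**Theorem 5.1** *For every $k\ge1$ there is an instance of (1) whose speed limit is continuous and piecewise linear, with $O(k)$ pieces and fixed rational data of $O(k)$ bits each, with the following property. As the limit $W+t$ on the initial stretch varies over $[W+2,W+4]$, each of the $2^k$ subsets of zones occurs as the set of zones in which the optimal profile reaches the top speed of the zone.*

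**Proof.** Apply Lemma 5.2 with $b_k=0$ and a rational $Y_{k+1}$ within a sufficiently small constant multiple of $\eta_k$ from $Y^*$. The constants $W,C,\eta,L,A_T$ do not depend on $k$. □

## 6 The refinement procedure need not converge

We recall the features of the procedure in [2, Section 6] that we need. All tightenings are taken to be exact.

- It computes the profile $\bar w$ of Section 3 and calls the points where $\bar w$ violates a PAR constraint *critical*.
- Through each critical point of the graph of $\bar w$ it draws a parabola with second derivative $A_J$. It then computes the greatest profile below $\bar w$ and these parabolas that satisfies the acceleration and NAR constraints.
- A parabola is discarded only if, at its own critical point, it lies on or above a parabola that is kept.
- The search starts with the vertex at the critical point, provided that this parabola lies below $\bar w$ at both neighboring points.
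- For each critical point, it compares moving that vertex alone by one grid step to the left and to the right, and fixes the better direction. Afterwards the vertex moves only in this direction, except for a final adjustment of at most one grid step.

**Theorem 6.1** *There are an instance of (1) and an $\varepsilon>0$ with the following property. For $h=1/N$ and all sufficiently large integers $N$, the discretized problem has exactly two critical points, and every feasible profile generated by the procedure has travel time at least $1+\varepsilon$ times the optimal value of (2).*

**Proof.** Apply Lemma 5.2 with $k=1$ and $S=\emptyset$, taking $b_1$ slightly negative and $Y_2$ slightly below $Y^*$. The optimal profile $w^*$ has positive slope at $s=4$, whereas

$$
\Lambda(0,Y_2,0)<\nu^*.\tag{15}
$$

We show that (15) makes the procedure choose negative slopes at this point.

*The profiles near the start.* For $\sigma=(\sigma_0,\sigma_1)$, consider the parabolas

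$$
P_j(s)=W+\sigma_j(s-4j)+(s-4j)^2,\qquad j=0,1 .
$$

For $\sigma$ near zero, assemble a profile $w_\sigma$ as in Lemma 5.2, with slopes $\sigma_0,\sigma_1$ at the two bottlenecks. Its height $Y$ in zone 1 solves $z(\sigma_0,Y)+z(-\sigma_1,Y)=4$, so $Y$ is close to 2 and below $Y_1$. The profile $w_\sigma$ is feasible and lies below $\psi=\min\{u,P_0,P_1\}$. It equals $\psi$ except on its arcs with second derivative $-2$.

Its travel time $\Phi(\sigma)$ is smooth. At $\sigma=0$, the function $v=\partial w_\sigma/\partial\sigma_1$ is continuous and piecewise affine, and it bends only at zeros of $\lambda$. It vanishes for $s\le1$ and beyond the last rise, and equals $s-4$ near $s=4$. Here $\lambda$ is defined with $m=m^*$ in zone 1 and $m=0$ on the last rise. Integrating by parts on each side of $s=4$ gives

$$
\partial_{\sigma_1}\Phi(0)=\tfrac12W^{-3/2}\big(\nu^*-\Lambda(0,Y_2,0)\big)>0.\tag{16}
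$$

*The direction chosen on a fine grid.* By the proof of [2, Observation 6.1], critical points occur only where $u$ violates a PAR constraint, hence only at 0 and 4. Since $\bar w\ge w_\sigma$ on the grid for all small $\sigma$, we have $\bar w=W$ at these two points and $\bar w>W+h^2$ at their neighbors, for small $h$. So both are critical, and the search starts from $\sigma=0$. Moving a vertex by one grid step changes the corresponding slope by $\pm2h$.

Let $\Phi_h(\sigma)$ be the minimum of $f$ over the grid profiles below $\psi$ that satisfy the acceleration and NAR constraints. The parabolas are affine in $\sigma$, so $\Phi_h$ is convex.

For small $\sigma$, the minimizing profile lies between $w_\sigma$ and $w_\sigma+O(h^2)$ on the grid. The lower bound holds because the samples of $w_\sigma$ are feasible. For the upper bound, subtract the parabola of a concave arc of $w_\sigma$. The difference is a convex sequence, and it is at most $O(h^2)$ at the grid points enclosing that arc.

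Near the ends of the path, the interpolants are bounded below by a fixed positive multiple of the distance to the end. Dominated convergence thus gives $\Phi_h(\sigma)\to\Phi(\sigma)$.

By (16), $\Phi(0,-2\delta)<\Phi(0,-\delta)$ for some small $\delta>0$. The same inequality holds for $\Phi_h$ when $h$ is small. Convexity then gives $\Phi_h(0,-2h)<\Phi_h(0,2h)$. Therefore all parabolas generated at $s=4$ have slope $\sigma_1\le2h$.

*The gap.* The samples of $w^*$ are feasible for (2), and their travel times tend to that of $w^*$. If the theorem failed, there would be generated profiles, along a sequence $h\to0$, whose travel times have upper limit at most the travel time of $w^*$. A subsequence of their interpolants converges uniformly to a feasible profile of (1). By Fatou's lemma and uniqueness, this limit is $w^*$.

If $P_1$ is kept infinitely often, then $w^*(4+s)\le W+s^2$ for $s\ge0$. This contradicts the positive slope of $w^*$ at 4. Otherwise, $P_0$ is kept and $P_0(4)\le W$, which means $\sigma_0\le-4$. Then $w^*(s)\le W-4s+s^2$ for $s\ge0$, contradicting $|(w^*)'(0)|\le1$. □

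## 7 Conclusions and future work

Without PAR constraints, varying one speed limit produces at most $n$ sets of attained limits, and the solution has a min formula of polynomial size. With PAR constraints, both quantities are exponential in the worst case, even though the acceleration constraints are inactive in our discretized instances. The continuous problem can realize every subset of its speed zones, and the local search of [2] can miss the optimum on all sufficiently fine grids.

The exponential bounds concern exact representations. They do not prevent the efficient approximate solution of a single instance, which is a convex problem. Our speed limits differ by exponentially small amounts, and the constant $\varepsilon$ in Theorem 6.1 is not explicit. It remains open whether superpolynomially many regimes occur with speed limits of $O(\log n)$ bits, and how large the relative error of the local search can be.
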